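# Fine or Forbear? When the Maximal Penalty Best Protects Adoption in the Trust-as-Monitoring Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the trust-as-monitoring game of Bashir et al., unsafe AI development is restrained both by an institutional fine and by users who pay to check. We ask whether a larger fine can destroy a market that a smaller fine would have preserved. We use the replicator dynamics and assume that unsafe AI harms users, a check costs less than the benefit of safe AI, monitoring makes safety profitable, and fines do not exceed revenue.

For fines at least as large as the cost of safety, we obtain an exact criterion. If the monitoring cost lies outside two explicit windows, such a fine prevents collapse whenever any smaller fine does, even a time-dependent one. Inside the windows, there are two such fines and an open set of initial populations for which the smaller fine leads to universal adoption of safe AI and the larger to collapse. On an explicit part of the first window, every pattern of survival and collapse on every finite set of fines below the cost of safety occurs from some open set of initial populations.

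**Keywords:** AI governance, trust, monitoring, institutional punishment, replicator dynamics

## I. Introduction

Bashir et al. [1] model trust as reduced monitoring in a repeated game between users and AI creators. They show that safe, widely adopted AI is locally stable when the fine exceeds the cost of safety, and their finite-population computations show adoption rising with the fine. When unsafe AI is harmful, however, the state with no adoption and no safety is stable under every fine. Local stability therefore does not tell a regulator which fine to choose for a given population. Is the largest available fine always the best protection against collapse?

The case for maximal fines goes back to Becker [2], and several qualifications are known. In the inspection game, the equilibrium offence rate does not depend on the fine [3]. Public enforcement interacts with private precaution [4], and intermediate enforcement can crowd out trustworthiness [5]. Closest to our question, Ishikawa and Fontanari [6] find that the amplitude of crime cycles and the finite-population risk of criminal takeover are non-monotone in the penalty. Lo and Zhao [7] show that severe penalties can select for evasive AI when compliant systems are sometimes punished by mistake. Work on time-dependent incentives, such as [8], minimises the cost of reaching cooperation. To our knowledge, none of these studies determines when a fine is at least as effective as every smaller one from every initial state.

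We settle this for the game of [1] and fines that cover the cost of safety. In that game compliant creators are never fined, and a larger fine never weakens the immediate incentive to be safe. Any harm must come from the response of users. The deciding condition is whether some monitoring strategy beats blind adoption only at safety levels where leaving the market is better still. We then show that, for smaller fines and an explicit range of monitoring costs, the outcome can depend on the fine in any finite pattern.

## II. Models and Methods

### A. Repeated user–creator game

Users always adopt (AllA, index $A$), never adopt (AllN, index $N$), or follow one of three *monitoring strategies*. TFT checks in all $r\ge2$ rounds, TUA checks less after repeated cooperation, and DtG checks less after repeated defection. Creators supply safe (C) or unsafe (D) systems.

The benefits of adoption to users and creators are $b_u$ and $b_c$. An unsafe system multiplies the user's benefit by $\mu$. Safety costs $c$, a check costs $\epsilon$, and the fine is $v$. In terms of the thresholds and checking probabilities of [1], the reduced monitoring frequencies are

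$$\tau=\frac{\theta_T+(r-\theta_T)p_T}{r},\qquad \delta=\frac{\theta_D+(r-\theta_D)p_D}{r}.$$

We assume throughout that

$$\mu<0,\quad 0<\epsilon<b_u,\quad 0<c<b_c(1-1/r),\quad 0\le v\le b_c,\quad \tau,\delta\in(0,1). \tag{1}$$

Put

$$h=|\mu|b_u,\qquad H=h(1-1/r),\qquad k=v-c,\qquad g=b_c-c-\frac{b_c-v}{r}.$$

Then $g>0$ and $k\le g\le b_c$. The dynamics depend on the payoffs of [1] only through the following table.

| User strategy | User payoff against C | User payoff against D | Creator's gain from C over D |
|---|---|---|---|
| AllA | $b_u$ | $-h$ | $k$ |
| AllN | $0$ | $0$ | $-c$ |
| TFT | $b_u-\epsilon$ | $-h/r-\epsilon$ | $g$ |
| TUA | $b_u-\tau\epsilon$ | $-h/r-\epsilon$ | $g$ |
| DtG | $b_u-\epsilon$ | $-h/r-\delta\epsilon$ | $g$ |

### B. Replicator dynamics

Let $x_i$ be the user frequencies, $\alpha\in(0,1)$ the frequency of safe creators, and $L=\operatorname{logit}\alpha=\log\frac{\alpha}{1-\alpha}$. Write $u_i(\alpha)$ for the expected payoff of user strategy $i$. The replicator dynamics are

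$$\dot x_i=x_i\Big(u_i(\alpha)-\sum_jx_ju_j(\alpha)\Big),\qquad \dot L=F:=kx_A-cx_N+g(1-x_A-x_N). \tag{2}$$

A state is *interior* if all $x_i>0$. The market *collapses* if $x_N\to1$ and $\alpha\to0$. A fine is *deterrent* if $v\ge c$.

Each $u_i$ is affine. For $i\ne N$ we have $u_i(0)<0<u_i(1)$, so the slope $u_i'$ is positive. With $S(t)=\int_0^t\alpha$ denoting the cumulative supply of safe AI,

$$x_i(t)\propto x_i(0)\exp\big(u_i(0)t+u_i'S(t)\big). \tag{3}$$

### C. Three kinds of monitoring strategy

Blind adoption breaks even at the safety level $\alpha_0=|\mu|/(1+|\mu|)$. The advantages $\Delta_i=u_i-u_A$ over blind adoption are

$$\begin{aligned}
\Delta_N&=(b_u+h)(\alpha_0-\alpha), & \Delta_{\rm TFT}&=(1-\alpha)H-\epsilon,\\
\Delta_{\rm TUA}&=\Delta_{\rm TFT}+\alpha(1-\tau)\epsilon, & \Delta_{\rm DtG}&=\Delta_{\rm TFT}+(1-\alpha)(1-\delta)\epsilon.
\end{aligned}$$

All four are negative at $\alpha=1$. Whenever $\Delta_i(0)>0$, we write $\Delta_i(\alpha)=s_i(\alpha_i-\alpha)$ with $s_i>0$ and $\alpha_i\in(0,1)$. In particular, $\alpha_N=\alpha_0$.

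A monitoring strategy is:

- *viable* if $\Delta_i(\alpha_0)\ge0$;
- *useless* if $\Delta_i(0)\le0$;
- *marginal* otherwise, that is, if $0<\alpha_i<\alpha_0$.

If TUA is marginal, so is TFT. A marginal strategy therefore exists exactly when

$$\epsilon\in\Big(\frac{H}{1+|\mu|},\,H\Big)\cup\Big(\frac{H}{\delta+|\mu|},\,\frac H\delta\Big). \tag{4}$$

## III. Analysis of Deterrent Fines

**Theorem III.1.** *Assume (1).*

1. *Suppose that (4) fails, and let $c\le v\le b_c$. If the constant fine $v$ leads to collapse from an interior state, then so does every measurable schedule of fines $\tilde v(t)\in[0,v]$. In that case the cumulative safe supplies satisfy $\tilde S(t)\le S(t)$ for all $t\ge0$.*
2. *Suppose that (4) holds. For every $v_2>c$ sufficiently close to $c$, there are $v_1\in(c,v_2)$ and a nonempty open set of interior states from which the dynamics converge to (AllA, C) under $v_1$ and collapse under $v_2$.*

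The proofs are in Appendices A and B.

Part 1 covers amnesties, escalating penalties and rules that react to the market. If the legal maximum is deterrent, none of these can rescue a market that the constant maximal fine loses. This is not a consequence of strategic complementarity, since safer creators make users less vigilant and so weaken their own incentive to be safe.

In the construction for part 2, most users initially adopt blindly and most creators are unsafe. Under the smaller fine, monitors spread before non-adopters do, and they push safety above $\alpha_0$. Under the larger fine, safety first improves slightly. This slows the growth of marginal monitors proportionally more than that of non-adopters, who then take over first.

For the baseline values of [1], namely $b_u=4$, $\mu=-0.2$, $r=10$ and $\tau=\delta=0.475$, the windows are

$$0.6<\epsilon<0.72\qquad\text{and}\qquad \tfrac{16}{15}<\epsilon<\tfrac{144}{95}\approx1.52.$$

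The values $\epsilon=0.5$ and $\epsilon=1$, used in the replicator simulations of [1], lie outside both. The guarantee of part 1 is not monotone in the monitoring cost: it holds at $\epsilon=1$, fails at $0.65$, and holds again at $0.5$.

## IV. Analysis of Fines Below the Cost of Safety

Now suppose that TFT is marginal and that a trust-based strategy earns a positive payoff at $\alpha_0$:

$$0<a_-:=\alpha_{\rm TFT}<\alpha_0<a_+:=\max(\alpha_{\rm TUA},\alpha_{\rm DtG}). \tag{5}$$

Equivalently,

$$\frac H{1+|\mu|}<\epsilon<\min\Big\{H,\ \max\Big(\frac H{1+\tau|\mu|},\frac H{\delta+|\mu|}\Big)\Big\}.$$

For the baseline values this is the whole window $(0.6,0.72)$.

We call the market *sustained* if $x_N\to0$, $\alpha$ stays in a compact subset of $(0,1)$, and $S(t)/t\to a_+$. Adoption then becomes universal and average safety exceeds the break-even level. As in [3], that average does not depend on the fine.

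**Theorem IV.1.** *Assume (1) and (5).*

1. *For any two disjoint finite sets $V_1,V_2\subset[0,c)$, there is a nonempty open set of interior states from which the market is sustained under every fine in $V_1$ and collapses under every fine in $V_2$.*
2. *Fix all parameters except $c$ and $v$. There are numbers $0<c_0<v_2$ and a nonempty open set of interior states such that, for every $c\in(0,c_0)$, the market is sustained with no fine and collapses under the fine $v_2$.*

The proof is in Appendix C.

By part 1, there is no uniform bound on how often the outcome from a fixed population can alternate as the fine rises. In the construction, blind adopters and TFT users cycle for a long time while the other strategies grow from rarity. The fine changes the period of this cycle, and the outcome depends on the phase at which the rare strategies become common. Phase-dependent collapse is known in externally forced ecosystems [9]. Here it arises without external forcing.

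By part 2, a fine that is an arbitrarily large multiple of the cost of safety can do worse than no fine, provided safety is cheap enough.

The sustained regime is not among the three regimes of [1]. That paper excludes its mixed AllA–DtG equilibrium $p_{17}$ as lying outside the state space, but the exclusion can fail when $\mu<0$. For the baseline values with $b_c=4$, $c=0.5$, $v=0.1$ and $\epsilon=0.65$, its formula gives $x_A\approx0.886$ and $\alpha=a_+\approx0.388$.

## V. Conclusions and Implications for AI Governance

Under (1), a regulator whose aim is to avoid collapse can rely on the maximal deterrent fine, whatever the cap and the initial population, exactly when no monitoring strategy is marginal. This condition involves only the users' payoffs. It holds in particular when $\epsilon\le H/(1+|\mu|)$, which gives a further argument for the transparency recommended in [1]. A partial reduction of the monitoring cost can, however, move the market into a window where larger fines backfire.

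The results concern deterministic dynamics in infinite populations. Our counterexamples start with some strategies very rare, and we do not estimate the size of the open sets, so we make no claim about how often backfiring occurs. We also do not determine how the outcome depends on fines below $c$ outside the range (5).

## Appendix A: Proof of the comparison principle

For $a\in(0,1)$ define

$$K_a(\alpha)=-a\log\alpha-(1-a)\log(1-\alpha)=\log(1+e^L)-aL.$$

This function is positive and convex in $L$, with $dK_a/dL=\alpha-a$.

Choose $\alpha_*\in(0,\alpha_0)$ and $\beta>0$ such that $u_i(\alpha)\le-\beta$ for all $i\neq N$ and $\alpha\le\alpha_*$. Put $y=(1-x_N)/x_N$ and $n=x_N/x_A$. The following sets are relatively open and do not depend on $v$:

$$\begin{aligned}
\mathcal D&=\{x_N>0,\ L+b_cy/\beta<\operatorname{logit}\alpha_*\},\\
\mathcal C&=\{x_A>0,\ \alpha>\alpha_0,\ s_N[K_{\alpha_0}(\alpha)-K_{\alpha_0}(\alpha_0)]>cn\}.
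\end{aligned}$$

**Lemma A.1.**

1. *Under any schedule of fines, $\mathcal D$ is forward invariant. An interior orbit collapses if and only if it enters $\mathcal D$, and if and only if $S$ is bounded.*
2. *Let $v\ge c$, allowing $c=0$. Then $\mathcal C$ is forward invariant and $x_N$ decays exponentially on it. If $v>c$, orbits in $\mathcal C$ converge to (AllA, C).*

*Proof.* (1) In $\mathcal D$ we have $\dot y\le-\beta y$ and $\dot L\le b_cy$. So $\mathcal D$ is invariant and $x_N\to1$ there. Whenever $x_N\to1$, we have $\dot L\to-c$. The orbit then collapses, enters $\mathcal D$ and has bounded $S$. Finally, bounded $S$ implies $x_N\to1$ by (3).

(2) Since $F\ge-cn$ and $\dot n=-s_N(\alpha-\alpha_0)n$, in $\mathcal C$ we have

$$\frac{d}{dt}\big(s_NK_{\alpha_0}(\alpha)-cn\big)=s_N(\alpha-\alpha_0)(F+cn)\ge0.$$

Thus $\mathcal C$ is invariant, $\alpha-\alpha_0$ stays above a positive constant, and $n$ decays exponentially. If $v>c$, then $\liminf F\ge k>0$, so $\alpha\to1$. As $\Delta_i(1)<0$ for $i\ne A$, it follows that $x_A\to1$. ∎

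The next lemma is the main step. It uses the classical Riccati method for excluding zeros of solutions of second-order linear equations [10, Ch. XI]. The work lies in finding a suitable subsolution.

**Lemma A.2.** *Suppose that no strategy is marginal and $c\le v\le b_c$. Along every collapsing interior orbit, $\partial S(t)/\partial L(0)\ge0$ for all $t\ge0$.*

*Proof.* Let $x_V$ and $x_U$ be the total frequencies of viable and useless strategies. Split $F=P+Q$, where

$$P=kx_A+gx_U\in[0,g],\qquad Q=gx_V-cx_N.$$

*Step 1: four inequalities.* By (3), we may regard $x$ as a function of $(t,S)$. Set $D_a=\partial_t+a\,\partial_S$. For a linear function $\Phi=\sum\phi_ix_i$,

$$D_a\Phi=\sum_i x_i(\phi_i-\Phi)\Delta_i(a),\qquad \partial_S\Phi=\sum_i x_i(\phi_i-\Phi)u_i'.$$

Along the orbit, $\dot\Phi=D_a\Phi+(\alpha-a)\partial_S\Phi$ for every $a$. These formulas give the following.

(i) *If $F\le0$, then $\partial_SF\ge0$.* The AllN term vanishes, and the other terms are nonnegative because $k,g\ge0$.

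(ii) *$D_0P\le0$.* A useless strategy contributes $x_i(g-P)\Delta_i(0)\le0$. AllN and the viable strategies contribute $-x_iP\Delta_i(0)\le0$.

(iii) *If $Q\ge0$, then $D_{\alpha_0}Q\ge0$.* AllA and AllN contribute zero. A viable strategy contributes $x_i(g-Q)\Delta_i(\alpha_0)\ge0$, and a useless one contributes $-x_iQ\Delta_i(\alpha_0)\ge0$.

(iv) *If $Q\le0\le F$, then $D_0F\le0$.* Useless strategies contribute at most zero. Viable ones have $0<\Delta_i(0)<h=\Delta_N(0)$. Hence

$$D_0F\le h(g-F)x_V-h(c+F)x_N\le hQ\le0.$$

*Step 2: an excluded region.* On the set of interior states with $Q\ge0$ and $\alpha\ge\alpha_0$, both $L$ and $\log(x_V/x_N)$ have nonnegative derivative. The set is defined by lower bounds on these two coordinates, so it is forward invariant by Nagumo's tangency criterion. A collapsing orbit cannot meet it. Thus $Q\ge0$ implies $\alpha<\alpha_0$ along our orbit.

*Step 3: a Riccati inequality.* Define

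$$\rho=\begin{cases}0,&F\le0,\\[2pt] F/\alpha,&Q\le0\le F,\\[2pt] \dfrac P\alpha+\dfrac Q{\alpha-\alpha_0},&Q\ge0.\end{cases}$$

The formulas agree where the cases overlap. By Step 2, $\rho$ is a locally Lipschitz function of time. With $\psi=\alpha(1-\alpha)$, we claim that almost everywhere

$$\dot\rho+\psi\rho^2\le\partial_SF. \tag{A1}$$

In the first case this is (i). In the second, $\dot\alpha=\psi F$ gives $\dot\rho+\psi\rho^2=\partial_SF+D_0F/\alpha$, and (iv) applies. In the third,

$$\dot\rho=\partial_SF+\frac{D_0P}{\alpha}+\frac{D_{\alpha_0}Q}{\alpha-\alpha_0}-\psi\,(P+Q)\Big(\frac P{\alpha^2}+\frac Q{(\alpha-\alpha_0)^2}\Big).$$

The two middle terms are nonpositive by (ii), (iii) and Step 2. Since $P,Q\ge0$, the Cauchy–Schwarz inequality bounds the last term above by $-\psi\rho^2$. This proves (A1).

*Step 4: the variational equation.* Let $\xi=\partial S/\partial L(0)$ and $\zeta=\partial L/\partial L(0)$. Then $\dot\xi=\psi\zeta$ and $\dot\zeta=(\partial_SF)\xi$. For $\chi=\zeta-\rho\xi$ we obtain

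$$\dot\xi=\psi\rho\,\xi+\psi\chi,\qquad \dot\chi=(\partial_SF-\dot\rho-\psi\rho^2)\,\xi-\psi\rho\,\chi.$$

The off-diagonal coefficients are nonnegative and $(\xi,\chi)(0)=(0,1)$. Therefore $\xi\ge0$ at all times. ∎

**Proof of Theorem III.1(1).** Let $\mathcal B$ be the set of interior states that collapse under the constant fine $v$. It is open by Lemma A.1. Let $J_T(z)$ be the value of $S(T)$ under that fine, starting from $z$.

Take $z_0\in\mathcal B$, and let $\tilde z(s)$ be its orbit under $\tilde v$. The schedule changes (2) only by subtracting from $\dot L$ the quantity

$$e(s)=(v-\tilde v(s))\Big(x_A+\frac{1-x_A-x_N}{r}\Big)\ge0.$$

Hence, for almost every $s\in[0,T]$,

$$\frac d{ds}\Big[\tilde S(s)+J_{T-s}(\tilde z(s))\Big]=-e(s)\,\partial_LJ_{T-s}(\tilde z(s)). \tag{A2}$$

By Lemma A.2, this is nonpositive while $\tilde z(s)\in\mathcal B$.

Suppose that $\tilde z$ first leaves $\mathcal B$ at a finite time $s_0$. Then (A2) gives $J_{T-s_0}(\tilde z(s_0))\le J_\infty(z_0)<\infty$ for all $T\ge s_0$. By Lemma A.1, $\tilde z(s_0)\in\mathcal B$, a contradiction.

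We may therefore integrate (A2) over $[0,T]$ to get $\tilde S(T)\le S(T)$. So $\tilde S$ is bounded, and the market collapses. ∎

## Appendix B: Construction of a fine that backfires

**Lemma B.1.** *Suppose that a strategy $M$ is marginal, and allow $c=0$. For every sufficiently small $k>0$, there is an interior state whose orbit enters $\mathcal C$ under the fine $c$ and enters $\mathcal D$ under the fine $c+k$.*

*Proof.* Both requirements are open conditions, so it suffices to find such a state on the face spanned by AllA, AllN and $M$. There, with $m=x_M/x_A$,

$$\dot m=s_M(\alpha_M-\alpha)m,\qquad \dot n=s_N(\alpha_0-\alpha)n,\qquad F=\frac{v-c+gm-cn}{1+m+n}.$$

*Choice of the state.* Choose $0<a<\min(\alpha_M,\alpha_*)$ so small that $K_{\alpha_M}(a)>K_{\alpha_M}(a')$ for some $a'\in(\alpha_0,1)$. For $\kappa\ge0$, define $a_\kappa(\sigma)$ by $\operatorname{logit}a_\kappa(\sigma)=\operatorname{logit}a+\kappa\sigma$. Put $B(\sigma)=\int_0^\sigma(a_\kappa-a)$ and

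$$\begin{aligned}
f_M(\sigma)&=s_M\big[(\alpha_M-a)(\sigma-1)-B(\sigma)\big],\\
f_N(\sigma)&=s_N\big[(\alpha_0-a)(\sigma-1)-B(\sigma)\big]-\gamma.
\end{aligned}$$

Fix $\kappa_1>0$ so small that, for $\kappa=\kappa_1$, we have $a_\kappa(2)<\min(\alpha_M,\alpha_*)$ and $f_M(2)>0$. Both functions then increase strictly on $[0,2]$, and $f_M$ vanishes at some $\sigma_M\in(1,2)$. Fix $\gamma>0$ so small that

$$f_N(\sigma_M)=s_N(\alpha_0-\alpha_M)(\sigma_M-1)-\gamma>0.$$

Thus $f_N$ reaches zero strictly before $f_M$ when $\kappa=\kappa_1$. When $\kappa=0$, $f_M$ reaches zero strictly first, at $\sigma=1$.

Let $T=\kappa_1/k$, which is large. Start from

$$\alpha(0)=a,\qquad m(0)=e^{Tf_M(0)},\qquad n(0)=e^{Tf_N(0)}.$$

This state does not depend on $\kappa$. The two fines are $c+\kappa/T$ with $\kappa\in\{0,\kappa_1\}$.

*The initial phase.* Let $t_1$ be the first time at which $\max(m,n)=T^{-2}$. For $t\le\min(t_1,2T)$ we have $F=\kappa/T+O(T^{-2})$, and so

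$$\alpha(t)=a_\kappa(t/T)+O(1/T),\qquad \log m=Tf_M(t/T)+O(1),\qquad \log n=Tf_N(t/T)+O(1).$$

Hence $t_1/T$ tends to the first zero identified above. At time $t_1$ the corresponding ratio equals $T^{-2}$, and the other is exponentially small in $T$. Logarithmic growth rates are bounded, so the other ratio stays exponentially small on $I=[t_1,t_1+\sqrt T]$.

*The larger fine.* Here $m$ is exponentially small on $I$, so $F\le k+gm=O(1/T)$. Thus $\alpha\le a_{\kappa_1}(2)+o(1)$, which is below $\alpha_*$ by a fixed margin. At the end of $I$ we have $y\le2T^2e^{-\beta\sqrt T}=o(1)$, and the orbit lies in $\mathcal D$.

*The smaller fine.* Here $n$ is exponentially small on $I$, and $F=gm/(1+m)+O(n)$. So $L$ can decrease by only $o(1)$ on $I$. The quantity

$$s_MK_{\alpha_M}(\alpha)+g\log(1+m) \tag{B1}$$

has derivative $O(n)$, and hence equals $s_MK_{\alpha_M}(a)+o(1)$ throughout $I$. In particular, $m$ is bounded.

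Fix $a_1\in(a,\alpha_M)$. The frequency $\alpha$ must reach $a_1$ in the first half of $I$. Otherwise $m$ would grow to at least $T^{-2}e^{s_M(\alpha_M-a_1)\sqrt T/2}$, which is unbounded.

Suppose that $\alpha<a'$ throughout $I$. In the second half, $\alpha\in[a_1-o(1),a']$, where $K_{\alpha_M}$ is below $K_{\alpha_M}(a)$ by a fixed margin. By (B1), $m$ and therefore $F$ are bounded below by positive constants. Then $L$ grows by a positive multiple of $\sqrt T$, a contradiction.

So $\alpha$ reaches $a'$ while $n$ is exponentially small, and the orbit then lies in $\mathcal C$. ∎

**Proof of Theorem III.1(2).** Take the state of Lemma B.1 with $k=v_2-c$. By continuous dependence, its orbit also enters $\mathcal C$ under a fine $v_1\in(c,v_2)$ close to $c$. Entry into $\mathcal C$ under $v_1$ and into $\mathcal D$ under $v_2$ persists for nearby states. Lemma A.1 completes the proof. ∎

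## Appendix C: Additional details for fines below the cost of safety

Assume (5) and $0\le v\le c$. Until the end of Lemma C.1 we also allow $c=0$.

Choose weights $w_i>0$ for the monitoring strategies and $w_N\ge0$. Define $x(t,S)$ by

$$x_i/x_A=w_i\,e^{s_i(\alpha_it-S)}\qquad(i\ne A).$$

Every solution of the planar system

$$\dot S=\alpha,\qquad\dot L=F(x(t,S)),\qquad t\in\mathbb R, \tag{C1}$$

gives an orbit of (2), and every interior orbit arises in this way. We now allow any value of $S(0)$. The vector field is smooth, bounded and divergence-free, so its flow maps are area-preserving homeomorphisms of the plane.

For each sign $\pm$, use the coordinate $q=S-a_\pm t$ and define

$$Z^\pm(q)=\sum_{i:\ \alpha_i=a_\pm}w_ie^{-s_iq},\qquad F^\pm(q)=g-\frac{g-k}{1+Z^\pm(q)},$$

$$U^\pm(q)=-gq+\int_{-\infty}^q(g-F^\pm),\qquad E^\pm=K_{a_\pm}(\alpha)+U^\pm(q).$$

These energies are versions of the classical first integral of $2\times2$ bimatrix games [11].

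The function $U^\pm$ is convex and at least $-gq$. It is bounded below, because $F^\pm\le gZ^\pm$ and $Z^\pm$ is integrable at $+\infty$. If $v<c$, then $U^\pm(q)=(c-v)q+O(1)$ as $q\to\infty$, so $E^\pm$ has compact sublevel sets.

Call a solution *future-tame* if $E^+$ is bounded for $t\ge0$, and *past-tame* if $E^-$ is bounded for $t\le0$.

**Lemma C.1.** *For each time direction, the following hold.*

1. *If $x_N$ is integrable in that direction, the solution is tame in that direction.*
2. *For each $R$ there is $t_R\ge0$ such that $E^\pm\le R$ at time $\pm t_R$ implies $E^\pm\le R+1$ whenever $\pm t\ge t_R$.*
3. *Tameness persists under small changes of the initial point, the weights, and $(c,v)$ with $0\le v\le c$.*

*Moreover, if $v<c$, every future-tame solution is sustained.*

*Proof.* We have $\dot E^\pm=(\alpha-a_\pm)(F-F^\pm)$. Removing AllN and renormalising changes $F$ by at most $(g+c)x_N$. The result differs from $F^\pm$ by at most $(g-k)\min(Z',1/Z^\pm)$, where

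$$Z'=\sum w_ie^{s_i((\alpha_i-a_\pm)t-q)}$$

is summed over the monitoring strategies with $\alpha_i\ne a_\pm$.

For these strategies and $\pm t\ge0$, the term $(\alpha_i-a_\pm)t$ is a negative multiple of $|t|$. Fix a small $\eta_0>0$. If $q\ge-\eta_0|t|$, then $Z'$ is exponentially small in $|t|$. Otherwise $1/Z^\pm$ is. Therefore

$$|\dot E^\pm|\le C\big(e^{-\lambda|t|}+x_N\big)\qquad(\pm t\ge0), \tag{C2}$$

with constants $C,\lambda>0$ that are locally uniform in $(w,c,v)$. This proves (1).

While $E^\pm\le R+1$, we have $q\ge-(R+1)/g$. Then $x_N\le w_Ne^{s_N((\alpha_0-a_\pm)t-q)}$ is exponentially small in $|t|$, by (5). Integrating (C2) proves (2), with $t_R$ locally uniform in $(w,c,v)$. Continuous dependence up to time $\pm t_R$ then gives (3).

If $v<c$ and $E^+$ is bounded, then $L$ and $S-a_+t$ are bounded and $x_N\to0$. So the market is sustained. ∎

**Proof of Theorem IV.1(2).** Apply Lemma B.1 with $c=0$, and put $v_2=k$. For $c=v=0$, the orbit enters $\mathcal C$, so it is future-tame by Lemmas A.1(2) and C.1(1). By Lemma C.1, the orbits of nearby states are sustained when $v=0$ and $c>0$ is small.

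For $c=0$ and $v=v_2$, the orbit enters $\mathcal D$, which does not depend on $c$. This also persists for nearby states and small $c>0$, and then implies collapse. ∎

For part 1, fix the finite set $V=V_1\cup V_2\subset[0,c)$ and give all monitoring strategies weight one.

**Lemma C.2.** *There is $w_N>0$ such that, for each $v\in V$, system (C1) has a past-tame solution that is future-tame, and a past-tame solution that lies in $\mathcal D$ at time $0$.*

*Proof.* When $w_N=0$, every solution is tame in both directions. By Lemma C.1(3), we can fix $w_N>0$ so that the solution through the origin is tame in both directions for all $v\in V$.

For the second solution, put $d=s_N-s_{\rm TFT}>0$ and $\lambda_N=s_N(\alpha_0-a_-)>0$. Then

$$\nu:=\frac{x_N}{x_{\rm TFT}}=w_Ne^{\lambda_Nt-dq}\le e^Y,\qquad\text{where}\quad Y=\log w_N+\lambda_Nt+\frac dgE^-.$$

By (C2), there are $\eta\in(0,g/c)$ and $t_0<0$ such that

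$$\dot Y\ge\lambda_N/2\quad\text{whenever } t\le t_0\text{ and }\nu\le2\eta. \tag{C3}$$

Let $\hat z$ be a state on the AllN–TFT face with $\nu=\eta$ and with safety level $\hat\alpha$ so small that $\hat z\in\mathcal D$. On this face,

$$\dot\nu=-u_{\rm TFT}(\alpha)\,\nu,\qquad \dot L=\frac{g-c\nu}{1+\nu}.$$

Both are positive while $\nu\le\eta$ and $\alpha\le\hat\alpha$. So $\nu\le\eta$ on the whole backward orbit of $\hat z$.

Now consider the solution of (C1) with $\nu(t_1)=\eta$ and $\alpha(t_1)=\hat\alpha$, and let $t_1\to-\infty$. Let $\bar\alpha\in(\alpha_0,1)$ be the zero of $u_{\rm TFT}$. Then $S(t_1)=\bar\alpha t_1+O(1)$. AllA, TUA and DtG all earn strictly more than TFT at $\bar\alpha$, so their frequencies relative to TFT tend to zero. The state at time $t_1$ therefore tends to $\hat z$. Also $q(t_1)\to-\infty$, which gives

$$Y(t_1)\to\log\eta+\frac dgK_{a_-}(\hat\alpha).$$

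Choose $\Theta$ with $\lambda_N\Theta/2>(d/g)K_{a_-}(\hat\alpha)$. For very negative $t_1$, the solution lies in $\mathcal D$ from time $t_1$ on. By continuous dependence in (2), it also satisfies $\nu\le2\eta$ on $[t_1-\Theta,t_1]$.

Then (C3) gives $Y(t_1-\Theta)<\log\eta$. Since $\nu\le e^Y$, (C3) continues to apply at all earlier times. Hence $x_N\le\nu$ decays exponentially as $t\to-\infty$, and the solution is past-tame. ∎

Keep these weights, and work in the coordinates $(q,L)$ with $q=S-a_-t$. For a given $v\in V$, let $\varphi^t$ be the flow of the limiting system

$$\dot q=\alpha-a_-,\qquad\dot L=F^-(q).$$

Apart from its equilibrium, its orbits are the closed level curves of $E^-$. Let $\omega$ be the reciprocal of the period. Let $\Psi_T$ be the flow map of (C1) from time $-T$ to time $0$, and put $W_T=\Psi_T\circ\varphi^{-T}$.

**Lemma C.3.** *On each closed orbit $\Gamma$ of $\varphi$, the maps $W_T$ converge uniformly to a continuous map $W$ as $T\to\infty$. If the energy of $\Gamma$ is large enough, $W(\Gamma)$ contains the time-zero points of both a collapsing solution and a future-tame solution.*

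*Proof.* On an annulus around $\Gamma$, use coordinates $(E,\theta)$, where $E=E^-$ and $\theta\in\mathbb R/\mathbb Z$ advances at rate $\omega(E)$ under $\varphi$. On compact sets, $F-F^-$ and its $q$-derivative are $O(e^{\lambda't})$ as $t\to-\infty$, for some $\lambda'>0$.

In the variables $(E,\theta-\omega(E)t)$, the vector field of (C1) and its first spatial derivatives are therefore $O((1+t^2)e^{\lambda't})$. This bound is integrable at $-\infty$. So solutions whose new variables lie on $\Gamma$ at time $-T$ remain in the annulus until some fixed negative time. By Gronwall's inequality, their values at that time are uniformly Cauchy as $T\to\infty$. Flowing on to time $0$ proves the first claim.

For either outcome, let $\mathcal O$ be the open set of time-zero points with that outcome. Let $p\in\mathcal O$ be the past-tame point from Lemma C.2. The component of $p$ in $\mathcal O$ is unbounded:

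- For collapse, $\mathcal D$ contains the half-line obtained from $p$ by decreasing $L$.
- For future-tameness, take $R$ large. At time $t_R$, the convex set $\{E^+\le R\}$ contains the solution through $p$. By Lemma C.1(2), its preimage at time $0$ is a connected subset of $\mathcal O$. This preimage has the same area as the convex set, and that area tends to infinity with $R$.

Let the energy of $\Gamma$ exceed the supremum of $E^-$ over the past of $p$. Then $\Psi_T^{-1}(p)$ lies inside $\Gamma$, so the Jordan curve $W_T(\Gamma)=\Psi_T(\Gamma)$ encloses $p$. For large $T$, all these curves lie in one disc.

Choose a path in $\mathcal O$ from $p$ to a point outside that disc. It meets each of these curves. By compactness and uniform convergence, it also meets $W(\Gamma)$. ∎

**Proof of Theorem IV.1(1).** We now mark dependence on the fine with a subscript, and write $a=a_-$.

*Periods of large orbits.* Fix $q_0>0$. An orbit of large energy $E$ crosses the strip $|q|\le q_0$ twice, in bounded time. During the crossings, $L=E/(1-a)+O(1)$ and $L=-E/a+O(1)$ respectively. On the two sides of the strip, $\dot L$ is as close as we wish to $g$ and to $v-c$, provided $q_0$ is large. Hence

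$$\frac1{\omega_v}\sim\frac{E}{a(1-a)}\Big(\frac1{g_v}+\frac1{c-v}\Big)\qquad(E\to\infty).$$

At the point $(q,L)=(R\sigma,R)$ with $\sigma>0$, the energy is $R((c-v)\sigma+1-a)+O(1)$. Thus

$$\lim_{R\to\infty}R\,\omega_v(R\sigma,R)=\frac{C_v}{(c-v)\sigma+1-a},\qquad C_v>0. \tag{C4}$$

*Choice of a starting point.* Let $\Omega$ be the exterior of a disc so large that Lemma C.3 applies to the orbit through each point of $\Omega$, for every $v\in V$. The functions $\omega_v$ are real-analytic on the connected set $\Omega$. They are linearly independent there, because the rational functions in (C4) have distinct poles.

Each nontrivial integer combination of them therefore vanishes only on a null set. So we can choose $z\in\Omega$ for which the numbers $\omega_v(z)$, $v\in V$, are rationally independent.

*Choice of a starting time.* By Lemma C.3, choose a point $z_v$ on the $\varphi_v$-orbit of $z$ such that $W_v(z_v)$ is future-tame if $v\in V_1$ and collapses if $v\in V_2$.

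By Kronecker's theorem, every forward orbit of a linear torus flow with rationally independent frequencies is dense. Hence there are times $T_j\to\infty$ with $\varphi_v^{T_j}(z)\to z_v$ for all $v\in V$ simultaneously. It follows that

$$\Psi_{v,T_j}(z)=W_{v,T_j}\big(\varphi_v^{T_j}(z)\big)\longrightarrow W_v(z_v).$$

Both outcomes are open conditions. So for large $j$, the solution starting from $z$ at time $-T_j$ has the prescribed outcome for every $v\in V$.

The weights and the coordinate $q$ do not depend on $v$, so this starting point represents the same interior population for all the fines. Nearby populations correspond to nearby weights and nearby values of $L$. By Lemmas A.1(1) and C.1(3), they have the same outcomes. ∎
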